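\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rc}[1]{\|#1\|_{\mathrm{rc}}}
\newcommand{\FGL}{\mathrm{FGL}}
\newcommand{\nsr}{\mathrm{NSR}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title{Lifted Quadratic Constraints for GroupSort:\\ LipSDP with Fourth-Root Conservatism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) is a standard tool for certifying Lipschitz bounds of neural networks. Pauli et al.\ (2024a) made it available for GroupSort activations through quadratic constraints expressing that sorting is nonexpansive and preserves sums. These constraints cannot distinguish a permutation from a rotation that fixes the all-ones vector. With groups of size $g$, the resulting bound can be too large by a factor of about $\sqrt g$ per layer, which is $\sqrt n$ for FullSort networks of width $n$. We introduce a larger family of constraints, based on complementarity in a lifted space. The new SDP has polynomial size and is never worse than the earlier one. For every $g\ge3$, it is exponentially better in the depth on some networks. Our main result is that, for all weights and all depths, it exceeds the best bias-independent Lipschitz bound by a factor of at most $O(\min\{g^{1/2},n^{1/4}\}\log^2 n)$ per layer. This rate is optimal up to logarithms: a matching lower bound holds even if every valid incremental quadratic constraint is available for every group. The guarantee covers residual networks and arbitrary input and output dimensions.
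\end{abstract}

\section{Introduction}

A Lipschitz bound limits the response of a neural network to any input perturbation, and is therefore a basic ingredient of robustness and stability certificates. Computing the smallest such bound is NP-hard \citep{virmaux}. LipSDP \citep{fazlyab} obtains a tractable upper bound by replacing the activations with quadratic constraints, in the tradition of \citet{megretski}. It was designed for slope-restricted activations. \citet{pauliA} extended it to the GroupSort activation of \citet{anil} and to Householder activations, and called the resulting method LipSDP-NSR.

Later work has addressed architectures, completeness and exact computation. \citet{pauliB} treat general architectures, using a subfamily of the same constraints for GroupSort. \citet{noori} describe complete sets of quadratic constraints for ReLU, MaxMin and Householder activations by exponentially many copositivity conditions. \citet{splittgerber} computes exact Lipschitz constants of GroupSort networks by branch and bound, in exponential worst-case time. Guarantees on the accuracy of SDP bounds were given by \citet{wang} for ReLU networks with one hidden layer and scalar output. For deep networks with sorting groups of size $g$, we know of no earlier polynomial-size certificate that is guaranteed to lose polynomially less than $\sqrt g$ per layer.

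We give such a certificate for large groups, and we determine how accurate groupwise quadratic constraints can be. Our constraints describe where each preactivation is sent: it goes to one position, and no two preactivations go to the same position. Theorem~\ref{thm:main} strengthens Theorems 1 and 4 of \citet{pauliA} for GroupSort and adds an accuracy guarantee. For FullSort, it reduces the worst-case loss per layer from $n^{1/2}$ to $n^{1/4}$, up to logarithms. Theorem~\ref{thm:lower} shows that no choice of groupwise constraints, tractable or not, has a better rate.

\paragraph{Notation.} We write $\one$ for the all-ones vector, $e_p$ for the standard basis vectors, and $\|\cdot\|$ for Euclidean and spectral norms. The largest $\ell_1$ norm of a row or column of $D$ is $\rc{D}$; this norm is submultiplicative. The symbol $\cH$ denotes a finite-dimensional real Euclidean space, and real matrices act on tuples in $\cH^d$ by linear combination. For a symmetric $2g\times2g$ matrix $M$ and $u,v$ in $\R^g$ or $\cH^g$, we put $M[u,v]=\ip{(u,v)}{M(u,v)}$. The letter $C$ denotes absolute constants, which may change from line to line.

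\section{Preliminaries}

\subsection{GroupSort networks and their Lipschitz bounds}

The GroupSort activation $\phi$ splits its argument into groups of size $g\ge2$ and sorts each group in ascending order. The case $g=2$ is MaxMin, and the case of one group per layer is FullSort. We consider networks with $h$ hidden layers,
\begin{equation}\label{eq:net}
x^0=x,\qquad x^i=\phi\Big(\sum_{t<i}W_{it}x^t+b_i\Big)\quad(1\le i\le h),\qquad f(x)=\sum_{t\le h}W_{h+1,t}x^t+b_{h+1}.
\end{equation}
Each hidden layer has at most $N$ groups, and $n=Ng$ is the width. A feedforward network has $W_{it}=0$ unless $t=i-1$. Residual networks also have the form \eqref{eq:net} once their skip connections are unrolled.

Let $J(T_1,\dots,T_h)$ be the linear map obtained from \eqref{eq:net} by deleting the biases and replacing the $i$-th activation by a linear map $T_i$. The \emph{formal global Lipschitz constant} \citep{wang,pauliA} is
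\[
\FGL=\max\|J(P_1,\dots,P_h)\|,
\]
where the $P_i$ are block diagonal with $g\times g$ permutation blocks. The function $f$ is continuous and piecewise affine, with linear parts of this form. Hence its $\ell_2\to\ell_2$ Lipschitz constant satisfies $\Lip(f)\le\FGL$. Conversely, the biases can be chosen layer by layer so that, at $x=0$, every group has distinct preactivations in any prescribed order. Thus $\FGL$ is the best Lipschitz bound that does not depend on the biases. All SDPs below ignore the biases, so we measure them against $\FGL$.

\subsection{Groupwise quadratic constraints}

Stack the states as $\xi=(x^0,\dots,x^h)$ and number all groups of the network by $j\ge1$. Let $A_j\xi$ be the preactivation of group $j$ without its bias, and let $B_j\xi$ be the output of that group. Let $B_0\xi=x^0$, and let $A_\out\xi$ be the network output without its bias. For a cone $\cM$ of symmetric $2g\times2g$ matrices, $L(\cM)$ is the infimum of $\sqrt\rho$ over $\rho\ge0$ and $M_j\in\cM$ subject to
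\begin{equation}\label{eq:lmi}
\sum_{j\ge1}\begin{bmatrix}A_j\\B_j\end{bmatrix}^\top M_j\begin{bmatrix}A_j\\B_j\end{bmatrix}+A_\out^\top A_\out-\rho B_0^\top B_0\preceq0 .
\end{equation}

\paragraph{LipSDP-NSR.} After collecting terms, the constraints in Lemma 1 of \citet{pauliA} form the cone $\cM_\nsr$ given by
\begin{equation}\label{eq:nsr}
M[u,v]=\lambda(\|u\|^2-\|v\|^2)+(u-v)^\top\Omega(\alpha u+\beta v),\qquad\lambda\ge0,\quad\alpha,\beta\in\R,
\end{equation}
with $\Omega=\one\one^\top$. In their parameters, $\alpha=\gamma-2\tau$ and $\beta=\gamma+2\nu$. Their Theorems 1 and 4 state that $\Lip(f)\le L_\nsr:=L(\cM_\nsr)$ for feedforward and residual networks.

\paragraph{All groupwise constraints.} Define
\[
\cM_\all=\{M:\ M[u,Pu]\ge0\text{ for all }u\in\R^g\text{ and all permutation matrices }P\},\qquad L_\all=L(\cM_\all).
\]
This cone contains every incremental quadratic constraint of a sorting group, that is, every $M$ with $M[x-y,\phi(x)-\phi(y)]\ge0$ for all $x,y$. To see this, take $y$ with distinct entries and $x=y+\varepsilon u$ for small $\varepsilon$. Conditions of this vertex type are familiar from full-block multipliers \citep{scherer}. The definition involves $g!$ matrix inequalities, so we use $L_\all$ only as a benchmark.

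\section{Motivation and Problem Statement}\label{sec:motivation}

\paragraph{Motivating example.} Let $w\in\{0,\pm1\}^g$ have $\lfloor g/2\rfloor$ entries of each sign. The layer
\begin{equation}\label{eq:abs}
t\mapsto e_g^\top\phi(wt)=|t|
\end{equation}
is $1$-Lipschitz. Let $v$ be the positive multiple of $e_g-\one/g$ with $\|v\|=\|w\|$. The vectors $w$ and $v$ have equal norms and equal sums, so \eqref{eq:nsr} allows the input increment $w$ to produce the output increment $v$. However,
\begin{equation}\label{eq:loss}
e_g^\top v=\|w\|\sqrt{1-1/g}\ge(g-1)/\sqrt g .
\end{equation}
The constraints allow a spread-out increment to concentrate on one coordinate, which no permutation can do. This loss can recur in every layer.

\paragraph{Problem statement.} We seek a cone between $\cM_\nsr$ and $\cM_\all$ that has a semidefinite description of polynomial size and has the worst-case accuracy of $\cM_\all$.

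\section{Main Results: A Lifted SDP for GroupSort Activations}

We first construct the constraints, then state the resulting Lipschitz bound with its guarantee, and finally give the lower bounds. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Lifted quadratic constraints}

Suppose $v=Pu$. Let $s$ be the mean of $u$, and put $Z=P\diag(u-s\one)$. Then
\begin{equation}\label{eq:lift}
u=s\one+Z^\top\one,\qquad v=s\one+Z\one,\qquad\one^\top Z\one=0 .
\end{equation}
Moreover, the product of two different entries of $Z$ in a common row or column is zero. We attach a free multiplier to each of these products. Write $z_{p\cdot}$ and $z_{\cdot q}$ for the rows and columns of a matrix $Z$, viewed as vectors. We define $\cM_\lift$ as the set of all $M$ for which there are symmetric $g\times g$ matrices $R_1,\dots,R_g,S_1,\dots,S_g$ \emph{with zero diagonals} such that
\begin{equation}\label{eq:cone}
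M[s\one+Z^\top\one,\ s\one+Z\one]\ \ge\ \sum_{p=1}^g z_{p\cdot}^\top R_pz_{p\cdot}+\sum_{q=1}^g z_{\cdot q}^\top S_qz_{\cdot q}
\end{equation}
for all $s\in\R$ and all $Z\in\R^{g\times g}$ with $\one^\top Z\one=0$. These pairs $(s,Z)$ form a linear space of dimension $g^2$. So \eqref{eq:cone} is one linear matrix inequality of order $g^2$, with $g^2(g-1)$ auxiliary variables.

\begin{lemma}\label{lem:cones}
$\cM_\nsr\subseteq\cM_\lift\subseteq\cM_\all$.
\end{lemma}

Vanishing products within rows and columns are used in SDP relaxations of the quadratic assignment problem \citep{zhao}, and complementarity is a standard way to encode ReLU \citep{raghunathan}. Here we apply these ideas to a permutation matrix weighted by the centered increment, which keeps the constraints homogeneous.

\subsection{$\ell_2\to\ell_2$ Lipschitz bounds with an accuracy guarantee}

Put $L_\lift=L(\cM_\lift)$. It is obtained by minimizing $\rho$ subject to \eqref{eq:lmi} and one copy of \eqref{eq:cone} per group. This SDP has size polynomial in the size of the network. Throughout, let
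\[
\kappa=\min\{g^{1/2},\,n^{1/4}\}.
\]

\begin{theorem}\label{thm:main}
Every network \eqref{eq:net} with $h$ hidden GroupSort layers, width $n$ and group size $g$ satisfies
\begin{equation}\label{eq:sound}
\Lip(f)\le\FGL\le L_\all\le L_\lift\le L_\nsr
\end{equation}
and, with an absolute constant $C$,
\begin{equation}\label{eq:guarantee}
L_\lift\le(C\kappa\ln g\ln n)^h\,\FGL .
\end{equation}
\end{theorem}

\paragraph{Proof sketch.} By duality, $L_\lift$ is at most the gain of a network in which the entries of the permutation matrices are replaced by orthogonal projections. At a logarithmic cost, we replace each group by a rank-one operator with a sparsity scale $k$. We then round these operators to real matrices. Gaussian rounding loses $\sqrt{g/k}$ in a layer, which is at most $n^{1/4}$ when $Nk\ge\sqrt n$. A layer with smaller $k$ can be rounded by sampling coordinates instead. This avoids the loss in that layer, but costs one of its neighbors an extra factor $n^{1/4}$. On average, each layer pays $n^{1/4}$.

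\subsection{Lower bounds and optimality}

\begin{theorem}\label{thm:lower}
Let $g\ge2$, $N\ge1$, $h\ge1$ and $n=Ng$. For each of the following statements, there is a feedforward network with these parameters and with scalar input and output that satisfies it.
\begin{enumerate}
\item[(a)] $\Lip(f)=L_\lift=1$ and $L_\nsr\ge\big((g-1)/\sqrt g\,\big)^h$.
\item[(b)] $\FGL>0$ and $L_\all\ge\big(\kappa^2/(12\ln g)\big)^{\lfloor h/2\rfloor}\FGL$.
\end{enumerate}
\end{theorem}

The base in (a) exceeds one for every $g\ge3$. The table compares the worst-case loss per layer, $\sup(L/\FGL)^{1/h}$, for even $h$. The symbol $\widetilde\Theta$ hides powers of $\ln n$. For odd $h$, the powers of $\kappa$ in \eqref{eq:guarantee} and in (b) differ by one.

\begin{center}
\begin{tabular}{llll}
\toprule
Constraints & Description per group & GroupSort & FullSort\\
\midrule
$\cM_\nsr$ \citep{pauliA} & $O(1)$ variables & $\Omega(g^{1/2})$ & $\Omega(n^{1/2})$\\
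$\cM_\lift$ (this paper) & one inequality of order $g^2$ & $\widetilde\Theta(\kappa)$ & $\widetilde\Theta(n^{1/4})$\\
$\cM_\all$ & $g!$ inequalities of order $g$ & $\widetilde\Theta(\kappa)$ & $\widetilde\Theta(n^{1/4})$\\
\bottomrule
\end{tabular}
\end{center}

The worst-case rate therefore improves by a power of $n$ whenever $g\ge n^{1/2+\varepsilon}$. For $g\le\sqrt n$, no groupwise constraints can improve on the rate $\sqrt g$ by more than logarithms. For FullSort, a group is an entire layer, so (b) applies to all layerwise incremental quadratic constraints.

\subsection{Further cases: MaxMin and Householder activations}

A Householder activation with unit vector $w$ has the two Jacobians $I$ and $I-2ww^\top$ on each group. Its constraints in Lemma 2 of \citet{pauliA} are \eqref{eq:nsr} with $\Omega=I-ww^\top$. Define $\cM_\all$ using these two Jacobians in place of the permutations. MaxMin is a special case. The next result explains why our improvement begins at $g=3$.

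\begin{proposition}\label{prop:hh}
For networks with Householder or MaxMin activations, $L_\nsr=L_\all$.
\end{proposition}

\paragraph{Limitations.} Our results are theoretical, and we report no experiments on trained networks. The lifted SDP is considerably larger than LipSDP-NSR. The guarantee is relative to $\FGL$, which can exceed $\Lip(f)$ for particular biases. Theorem~\ref{thm:lower}(b) does not cover constraints that couple different groups or that use the biases.

\section{Conclusion}

Row and column complementarity gives a polynomial-size strengthening of LipSDP-NSR whose loss per layer is at most $\min\{g^{1/2},n^{1/4}\}$, up to logarithms. This matches the worst-case rate of the full cone of groupwise quadratic constraints. It remains open whether the logarithms can be removed, and whether polynomial-size certificates that couple several layers can achieve an exponent below $1/4$.

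\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}

\section{A Rounding Inequality for Arrays of Projections}\label{app:rounding}

This appendix proves the inequality behind \eqref{eq:guarantee}. Following \citet{banica}, call a $g\times g$ array $\Pi$ of orthogonal projections on $\cH$ \emph{submagic} if the projections within each row, and within each column, have mutually orthogonal ranges. It acts on $\cH^g$ by $(\Pi u)_p=\sum_q\Pi_{pq}u_q$, and its adjoint is again submagic. Below, ``block diagonal'' refers to a fixed partition of each intermediate space into at most $N$ groups of size $g$.

\begin{theorem}\label{thm:round}
Let $m\ge0$, and let $G_0,\dots,G_m$ be real matrices such that
\begin{equation}\label{eq:hyp}
\|G_mD_mG_{m-1}\cdots D_1G_0\|\le\Lambda\prod_{t=1}^m\rc{D_t}
\end{equation}
for all real block diagonal $D_t$. If $\Pi_1,\dots,\Pi_m$ are block diagonal with submagic blocks, then
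\[
\|G_m\Pi_mG_{m-1}\cdots\Pi_1G_0\|\le(C\kappa\ln g\ln n)^m\Lambda .
\]
\end{theorem}

The proof uses two classical devices. Inner products along a chain are represented on independent probability spaces, as in multilinear Grothendieck inequalities \citep{blei}. Sparse vectors are produced by sampling, as in Maurey's empirical method \citep{pisier}. The exponent $1/4$ comes from the choice of sampling probabilities in Lemma~\ref{lem:couple} and from the way losses are shared between layers.

\subsection{Reduction to rank-one operators}

Call $a\in\cH^g$ \emph{$k$-admissible} if
\begin{equation}\label{eq:adm}
\max_q\|a_q\|\le1,\qquad\sum_q\|a_q\|^2\le k,\qquad\sum_{q:\,a_q\ne0}\frac{\ip{a_q}{\eta}^2}{\|a_q\|^2}\le k\|\eta\|^2\quad\text{for all }\eta\in\cH .
\end{equation}
Call it \emph{$k$-short} if it has at most $k$ nonzero entries, each of norm at most one. Every $k$-short tuple is $k$-admissible.

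\begin{lemma}\label{lem:rankone}
Let $\Pi$ be submagic and let $u,y\in\cH^g$. For each power of two $k$ with $1\le k\le g$, there are $k$-admissible tuples $a^{k,\pm},b^{k,\pm}$, of which $b^{k,+}$ and $a^{k,-}$ are $k$-short, such that
\[
\ip{y}{\Pi u}\le\sum_{k,\pm}\frac1k\ip{y}{b^{k,\pm}}\ip{a^{k,\pm}}{u}.
\]
\end{lemma}

\begin{proof}
Reorder rows and columns so that $\|y_p\|$ and $\|u_q\|$ are nonincreasing. The index pairs $(p,q)$ are partitioned by the rectangles
\[
\{k\le p<2k,\ q\ge k\}\qquad\text{and}\qquad\{k\le q<2k,\ p\ge2k\},
\]
where $k$ runs over the powers of two. We show that for all $I,I'\subseteq\{k,\dots,g\}$ with $|I|\le k$, there are a $k$-short $b$ and a $k$-admissible $a$ with
\begin{equation}\label{eq:rect}
\sum_{p\in I,\,q\in I'}\ip{y_p}{\Pi_{pq}u_q}\le\frac1k\ip yb\ip au .
\end{equation}
This handles the first type of rectangle. Applied to the adjoint of $\Pi$, it handles the second.

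Put $\omega^2=\sum_{p\in I,q\in I'}\|\Pi_{pq}u_q\|^2$. By Cauchy--Schwarz and orthogonality within rows, the left side of \eqref{eq:rect} is at most $\sqrt k\|y_k\|\omega$. Set $b_p=y_p/\|y_p\|$ if $p\le k$ and $y_p\ne0$, and $b_p=0$ otherwise. Then $\ip yb\ge k\|y_k\|$. It remains to find a $k$-admissible $a$ with $\ip au\ge\sqrt k\,\omega$.

If $\omega\le\sqrt k\|u_k\|$, construct $a$ from $u$ in the same way as $b$ from $y$. Otherwise $\omega>0$. By orthogonality within columns, $Q_q=\sum_{p\in I}\Pi_{pq}$ is an orthogonal projection, and $\sum_{q\in I'}\|Q_qu_q\|^2=\omega^2$. Set
\[
a_q=\frac{\sqrt k}{\omega}Q_qu_q\quad(q\in I'),\qquad a_q=0\quad(q\notin I').
\]
Then $\|a_q\|\le\sqrt k\|u_k\|/\omega\le1$, $\sum_q\|a_q\|^2=k$ and $\ip au=\sqrt k\,\omega$. Since $a_q$ lies in the range of $Q_q$, the last sum in \eqref{eq:adm} is at most
\[
\sum_q\|Q_q\eta\|^2=\sum_{p\in I}\sum_q\|\Pi_{pq}\eta\|^2\le k\|\eta\|^2 .\qedhere
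\]
\end{proof}

\subsection{Two couplings}

A \emph{side of scale $k$} is a tuple consisting of at most $N$ groups, each of which is $k$-admissible. A \emph{terminal} is a tuple of vectors in $\cH$, of any length, with total norm one. A \emph{coupling} of two tuples $a,b$ is a pair of real random vectors $\hat a,\hat b$ such that
\[
\E\,\hat a_p\hat b_q=\ip{a_p}{b_q}\quad\text{for all }p,q,
\]
and such that $\hat a$ and $\hat b$ vanish in the coordinates where $a$ and $b$, respectively, vanish. For a side $a$ of scale $k$, let $\hat a_{[j]}$ denote the $j$-th group of $\hat a$, and put
\[
\mu(\hat a)=\|\hat a\|_\infty,\qquad\nu(\hat a)=\frac1k\max_j\|\hat a_{[j]}\|_1,\qquad\sigma(\hat a)=\frac1{\sqrt k}\max_j\|\hat a_{[j]}\| .
\]
Cauchy--Schwarz gives
\begin{equation}\label{eq:nusigma}
\nu\le\sqrt{g/k}\;\sigma\quad\text{always},\qquad\nu\le\sigma\quad\text{if all groups are $k$-short}.
\end{equation}

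\begin{lemma}\label{lem:couple}
Let each of $a,b$ be a side or a terminal.
\begin{enumerate}
\item[(i)] \emph{Gaussian coupling.} There is a coupling in which each side satisfies $\E\mu^2,\E\sigma^2\le C\ln n$, and each terminal has expected squared norm one.
\item[(ii)] \emph{Coupling driven by $b$.} If $b$ is a side of scale $k'$, there is a coupling with $\mu(\hat b)\le1$ and $\nu(\hat b)\le4$ that has the following properties. If $a$ is a terminal, then $\E\|\hat a\|^2\le Nk'$. If $a$ is a side of scale $k$, then
\[
\E\mu(\hat a)^2\le CN\max\{k,k'\}\ln^2n,\qquad\E\sigma(\hat a)^2\le CNk'\ln^2n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use a standard maximal inequality. Let $\varepsilon_q$ be independent uniform signs, or independent standard Gaussians. Let $c_{q,T}$ be Euclidean vectors, with $T$ ranging over at most $n$ values. Then
\begin{equation}\label{eq:max}
\E\max_T\Big\|\sum_q\varepsilon_qc_{q,T}\Big\|^2\le4\ln(2n)\max_T\sum_q\|c_{q,T}\|^2 .
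\end{equation}
Indeed, a scalar sum $X$ of this kind with variance $s^2>0$ satisfies $\E e^{tX}\le e^{t^2s^2/2}$. Averaging over a Gaussian $t$ gives $\E e^{X^2/(4s^2)}\le\sqrt2$. By convexity, $\E e^{\|X\|^2/(4s^2)}\le\sqrt2$ for a vector sum with $\E\|X\|^2\le s^2$. Summing over $T$ and applying Jensen's inequality gives \eqref{eq:max}.

(i) Take $\hat a_p=\ip{a_p}{\gamma}$ and $\hat b_q=\ip{b_q}{\gamma}$ for a standard Gaussian $\gamma\in\cH$. Apply \eqref{eq:max} once to the individual coordinates and once to the groups. The claim for terminals is immediate.

(ii) We may assume $a\ne0$ and discard the indices with $b_q=0$. Let $c_q=(\ip{a_p}{b_q})_p$. A subscript $T$ denotes restriction to a set $T$ of coordinates of $a$. For every group $\Gamma$ of $b$, the last condition in \eqref{eq:adm} gives
\begin{equation}\label{eq:frame}
\sum_{q\in\Gamma}\frac{\|c_{q,T}\|^2}{\|b_q\|^2}\le k'\|a_T\|^2 .
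\end{equation}
Define
\[
\pi_q=\max\big\{\|b_q\|^2,\ \|c_q\|/\|a\|\big\}.
\]
We have $0<\pi_q\le1$, because $\|c_q\|\le\|a\|\|b_q\|$. By Cauchy--Schwarz and \eqref{eq:frame}, $\sum_{q\in\Gamma}\|c_q\|\le k'\|a\|$. Hence $\sum_{q\in\Gamma}\pi_q\le2k'$.

Partition each group into bins as follows. Start from singletons, and merge two bins whenever their combined $\pi$-mass is at most one. At the end, at most one bin of the group has mass at most $1/2$, so the group has at most $4k'$ bins. Independently for each bin, select at most one index, choosing $q$ with probability $\pi_q$. Let $\delta_q$ indicate that $q$ is selected. With independent uniform signs $\varepsilon_q$, set
\[
\hat b_q=\varepsilon_q\delta_q,\qquad\hat a=\sum_q\varepsilon_q\delta_q\,c_q/\pi_q .
\]
Then $\E\,\hat a\hat b_q=c_q$, so this is a coupling. It satisfies $\mu(\hat b)\le1$ and $\nu(\hat b)\le4$.

Let $V_T=\sum_q\delta_q\|c_{q,T}\|^2/\pi_q^2$. Since $\pi_q\ge\|b_q\|^2$, summing \eqref{eq:frame} over the groups gives
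\[
\E\|\hat a_T\|^2=\E V_T\le Nk'\|a_T\|^2 .
\]
This proves the claim for terminals. Since $\pi_q\ge\|c_q\|/\|a\|$, the variable $V_T/\|a\|^2$ is a sum over the bins of independent variables in $[0,1]$. Therefore $\E\exp(V_T/\|a\|^2)\le\exp(2\,\E V_T/\|a\|^2)$. For any family of at most $n$ sets $T$, Jensen's inequality now yields
\[
\E\max_TV_T\le2\max_T\E V_T+\|a\|^2\ln n .
\]
Applying \eqref{eq:max} conditionally on $\delta$, we obtain
\[
\E\max_T\|\hat a_T\|^2\le4\ln(2n)\Big(2Nk'\max_T\|a_T\|^2+\|a\|^2\ln n\Big).
\]
If $a$ is a side of scale $k$, then $\|a\|^2\le Nk$. Taking $T$ to range over singletons, where $\|a_T\|^2\le1$, gives the bound on $\mu$. Taking $T$ to range over groups, where $\|a_T\|^2\le k$, and dividing by $k$ gives the bound on $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

The case $m=0$ is immediate, so let $m\ge1$. Choose unit tuples $b^0$ and $a^{m+1}$ such that
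\[
V=\ip{a^{m+1}}{G_m\Pi_m\cdots\Pi_1G_0b^0}
\]
equals the operator norm to be bounded.

\paragraph{Step 1: rank-one blocks.} We replace $\Pi_1,\dots,\Pi_m$ in turn. When $\Pi_t$ is reached, the current value has the form $\ip y{\Pi_tu}$. Apply Lemma~\ref{lem:rankone} in every group, sum over the groups, and keep the label $(k,\pm)$ with the largest total. There are at most $2\log_2(2g)$ labels. So the value drops by at most this factor when $\Pi_t$ is replaced by the operator
\[
u_{[j]}\longmapsto\frac1{k_t}\,b^t_{[j]}\ip{a^t_{[j]}}{u_{[j]}} .
\]
Here $a^t$ and $b^t$ are sides of a common scale $k_t$, and the label specifies one of them whose groups are all $k_t$-short. We call it the \emph{short side} of layer $t$, and the other one the \emph{long side}. After all replacements, $V\le(C\ln g)^mV'$, where
\[
V'=\frac1{k_1\cdots k_m}\sum_{j_1,\dots,j_m}\ \prod_{t=0}^m\ip{a^{t+1}_{[j_{t+1}]}}{(G_t)_{j_{t+1}j_t}\,b^t_{[j_t]}} .
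\]
In this formula $(G_t)_{j'j}$ is a block of $G_t$, and each of the terminals $b^0,a^{m+1}$ counts as a single block.

\paragraph{Step 2: independent couplings.} Call $(a^{t+1},b^t)$ the $t$-th \emph{link}, for $0\le t\le m$. The $t$-th factor above is linear in the numbers $\ip{a^{t+1}_p}{b^t_q}$. Take a coupling for each link, independently, and let $D_t$ have the blocks $\hat b^t_{[j]}(\hat a^t_{[j]})^\top/k_t$. By independence and \eqref{eq:hyp},
\begin{equation}\label{eq:Vprime}
V'=\E\big[(\hat a^{m+1})^\top G_mD_m\cdots D_1G_0\hat b^0\big]\le\Lambda\,\E\Big[\|\hat a^{m+1}\|\,\|\hat b^0\|\prod_{t=1}^m\rc{D_t}\Big].
\end{equation}
Computing row and column sums shows that
\begin{equation}\label{eq:Dnorm}
\rc{D_t}\le\max\{\mu(\hat a^t)\nu(\hat b^t),\ \nu(\hat a^t)\mu(\hat b^t)\}.
\end{equation}

\paragraph{Step 3: choice of couplings.} Put $K_t=Nk_t\le n$, so that $g/k_t=n/K_t$. If $g\le\sqrt n$, use the Gaussian coupling on every link.

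If $g>\sqrt n$, then $\kappa=n^{1/4}$. In this case, call layer $t$ \emph{sparse} if $K_t\le\kappa^2$. On a link that contains the long side of a sparse layer, use the coupling driven by that side. If both ends qualify, choose the one of smaller scale, breaking ties arbitrarily. We call the chosen end the \emph{driver} and the other end the \emph{follower}. Use the Gaussian coupling on all remaining links.

Assign nominal sizes $\bar\mu,\bar\nu$ to every side as follows. Here $K$ belongs to the layer of that side. For a follower, $K'\le\kappa^2$ belongs to the layer of its driver.
\begin{center}
\begin{tabular}{lcc}
\toprule
Side & $\bar\mu$ & $\bar\nu$\\
\midrule
Gaussian, short & $1$ & $1$\\
Gaussian, long & $1$ & $\sqrt{n/K}$\\
driver (always long) & $1$ & $1$\\
follower, short & $\sqrt{\max\{K,K'\}}$ & $\sqrt{K'}$\\
follower, long & $\sqrt{\max\{K,K'\}}$ & $\sqrt{nK'/K}$\\
\bottomrule
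\end{tabular}
\end{center}
The \emph{excess} of a side is the random variable $\max\{\mu/\bar\mu,\nu/\bar\nu\}$. The \emph{cost} of a layer is the right side of \eqref{eq:Dnorm} evaluated at the nominal sizes. A terminal has cost $\kappa$ if it is a follower and cost $1$ otherwise. Its excess is the norm of its random vector divided by its cost. The random variable on the right of \eqref{eq:Vprime} is then at most the product of all costs and all excesses.

By Lemma~\ref{lem:couple}, \eqref{eq:nusigma} and Cauchy--Schwarz, the product of the two excesses on a link has expectation at most $C\ln n$. On the two links that contain a terminal, the bound is $C\sqrt{\ln n}$. The links are independent, so
\[
V'\le\Lambda\,(C\ln n)^m\cdot(\text{product of all costs}).
\]

\paragraph{Step 4: the product of the costs is at most $\kappa^m$.} If $g\le\sqrt n$, every layer costs $\sqrt{g/k_t}\le\sqrt g=\kappa$, and the terminals cost $1$.

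Now let $g>\sqrt n$. Consider a layer with parameter $K$. Let $\varphi_s,\varphi_l\in\{0,1\}$ indicate whether its short and long sides are followers, and let $d\in\{0,1\}$ indicate whether its long side is a driver. We claim that its cost is at most
\begin{equation}\label{eq:charge}
\kappa^{1+\varphi_s+\varphi_l-d}.
\end{equation}

Suppose first that $K\le\kappa^2$. Both nominal sizes of the short side are at most $\kappa^{\varphi_s}$. The long side is either a driver, with nominal sizes $1$, or a follower with $K'\le K$, with nominal sizes at most $\sqrt n=\kappa^2$. In both cases they are at most $\kappa^{1+\varphi_l-d}$, and \eqref{eq:charge} follows.

Suppose next that $K>\kappa^2$. Then $d=0$, and $\theta=\sqrt K/\kappa$ lies in $(1,\kappa]$. The table gives, componentwise,
\[
(\bar\mu,\bar\nu)\le\kappa^{\varphi_s}(\theta,1)\quad\text{on the short side},\qquad(\bar\mu,\bar\nu)\le\kappa^{\varphi_l}(\theta,\kappa/\theta)\quad\text{on the long side}.
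\]
The cost is therefore at most $\kappa^{\varphi_s+\varphi_l}\max\{\kappa,\theta\}$, which equals \eqref{eq:charge}.

Finally, multiply \eqref{eq:charge} over the layers and include the terminals. Every driver has exactly one follower, so the total exponent of $\kappa$ is $m$. Together with Steps 1 and 3, this gives $V\le(C\kappa\ln g\ln n)^m\Lambda$.\qed

\section{Technical Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cones}}

Under \eqref{eq:lift}, we have $\one^\top(u-v)=0$. With $H=\one\one^\top-I$, we also have
\[
\|u\|^2-\|v\|^2=\|Z^\top\one\|^2-\|Z\one\|^2=\sum_qz_{\cdot q}^\top Hz_{\cdot q}-\sum_pz_{p\cdot}^\top Hz_{p\cdot}.
\]
Hence the form \eqref{eq:nsr} satisfies \eqref{eq:cone} with equality for $S_q=\lambda H$ and $R_p=-\lambda H$.

For the second inclusion, evaluate \eqref{eq:cone} at $s=\one^\top u/g$ and $Z=P\diag(u-s\one)$. The left side is $M[u,Pu]$. The right side vanishes, because every row and column of $Z$ has at most one nonzero entry.\qed

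\subsection{Duality}

We use states $\xi$ with entries in $\cH$. Evaluating \eqref{eq:lmi} on such a state gives weak duality:
\begin{equation}\label{eq:weak}
\|B_0\xi\|=1\ \text{ and }\ M[A_j\xi,B_j\xi]\ge0\ \text{ for all }j\ge1,\ M\in\cM\quad\Longrightarrow\quad L(\cM)\ge\|A_\out\xi\|.
\end{equation}
For the converse, we use the theorem of alternatives \citep[Section 5.9.4]{boyd}. Let $F_0,F_1,\dots,F_r$ be symmetric matrices. If $F_0+\sum_it_iF_i\prec0$ has no solution $t$, then there is a nonzero $Y\succeq0$ with $\operatorname{tr}(F_0Y)\ge0$ and $\operatorname{tr}(F_iY)=0$ for all $i\ge1$.

Let $E=\one\one^\top/g$ and $F=I-E$. We use the same letters for their block diagonal repetitions.

\begin{lemma}\label{lem:dual}
If $0\le\rho<L_\lift^2$, there are a space $\cH$, a state $\xi$ with entries in $\cH$, and submagic arrays $\Pi^j$ such that
\[
\|B_0\xi\|=1,\qquad\|A_\out\xi\|^2\ge\rho,\qquad B_j\xi=(E+F\Pi^jF)A_j\xi\quad\text{for every group }j .
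\]
\end{lemma}

\begin{proof}
For this $\rho$, the system consisting of \eqref{eq:lmi} and all copies of \eqref{eq:cone} is infeasible. Combine them into one block diagonal inequality and apply the theorem of alternatives. Write the diagonal blocks of $Y$ as Gram matrices. This gives a vector-valued state $\xi$ and, for each group, vectors $s$ and $Z=(z_{pq})$ with $\sum_{p,q}z_{pq}=0$. Not all of these vectors vanish. The trace conditions have the following meaning.
\begin{itemize}
\item The constant term gives $\|A_\out\xi\|^2\ge\rho\|B_0\xi\|^2$.
\item The variables $R_p,S_q$ give that different entries of $Z$ in a common row or column are orthogonal.
\item The variable $M_j$ gives that $(A_j\xi,B_j\xi)$ and $(s\one+Z^\top\one,\ s\one+Z\one)$ have the same Gram matrix.
\end{itemize}
Tuples with the same Gram matrix differ by an isometry of their spans. After enlarging $\cH$ and extending these isometries, we may assume that \eqref{eq:lift} holds in every group, with $u=A_j\xi$ and $v=B_j\xi$.

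Orthogonality gives $\|u\|^2=g\|s\|^2+\sum_{p,q}\|z_{pq}\|^2=\|v\|^2$. If $B_0\xi$ were zero, induction over the layers would show that all the vectors vanish. So we can normalize to $\|B_0\xi\|=1$.

In each group, let $\Pi_{pq}$ be the orthogonal projection onto the span of $z_{pq}$. This array is submagic. We have $Eu=s\one$ and $(Fu)_q=\sum_pz_{pq}$, so $\Pi_{pq}(Fu)_q=z_{pq}$. Hence $\Pi Fu=Z\one=FZ\one$, and $v=Eu+F\Pi Fu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose permutations and a unit input that attain $\FGL$. The corresponding real state satisfies the hypothesis of \eqref{eq:weak} for $\cM_\all$, so $\FGL\le L_\all$. Together with Lemma~\ref{lem:cones}, this proves \eqref{eq:sound}. We turn to \eqref{eq:guarantee}.

\paragraph{Expansion around the group means.} Replace the $i$-th activation by $E+F\Delta_iF$, where $\Delta_i$ is a real matrix or an operator on $\cH$-valued tuples. Let $u^i$ be the preactivation of layer $i$ in this linear network, and let $u^{h+1}$ be its output. Put $y^0=x^0$ and $y^i=F\Delta_iFu^i$, so that $x^i=Eu^i+y^i$ for $i\ge1$. By induction, $u^i=\sum_{t<i}\Gamma_{it}y^t$, where the real matrices $\Gamma_{it}$ depend only on the weights. Repeated substitution gives
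\begin{equation}\label{eq:expand}
J(E+F\Delta_1F,\dots,E+F\Delta_hF)=\sum_{I\subseteq\{1,\dots,h\}}J_I(\Delta).
\end{equation}
Here $J_\emptyset=\Gamma_{h+1,0}$ and, for $I=\{i_1<\dots<i_m\}$,
\[
J_I(\Delta)=\Gamma_{h+1,i_m}(F\Delta_{i_m}F)\,\Gamma_{i_mi_{m-1}}\cdots(F\Delta_{i_1}F)\,\Gamma_{i_10}.
\]
Each $J_I$ is a product of the kind considered in Theorem~\ref{thm:round}. We show that it satisfies \eqref{eq:hyp} with $\Lambda=4^m\FGL$.

\paragraph{Bounding each term on real matrices.} The map $J$ is affine in each of its arguments. By Birkhoff's theorem, $\|J(T_1,\dots,T_h)\|\le\FGL$ whenever the $T_i$ are block diagonal and doubly stochastic.

Let $D$ be a $g\times g$ matrix with $\rc D\le1$. Since $\rc F\le2$, the matrix $\frac12FDF$ has rc-norm at most $2$, and its row and column sums are zero. Its positive and negative parts therefore have the same vector of row sums $r\le\one$ and the same vector of column sums $c\le\one$. Adding
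\[
\frac{(\one-r)(\one-c)^\top}{\one^\top(\one-r)}
\]
to both parts makes both doubly stochastic. If the denominator vanishes, they are doubly stochastic already. Thus $FDF=2(D^+-D^-)$ with doubly stochastic $D^\pm$. Note that $D^\pm=E+FD^\pm F$.

Apply this decomposition blockwise to matrices $D_i$, $i\in I$, with $\rc{D_i}\le1$. For $\varepsilon\in\{\pm\}^I$, let $T_i^\varepsilon=D_i^{\varepsilon_i}$ if $i\in I$ and $T_i^\varepsilon=E$ otherwise. Then
\[
J_I(D)=2^m\sum_{\varepsilon\in\{\pm\}^I}\Big(\prod_{i\in I}\varepsilon_i\Big)J(T_1^\varepsilon,\dots,T_h^\varepsilon).
\]
To see this, expand the right side by \eqref{eq:expand}. The terms indexed by sets not contained in $I$ vanish, and those indexed by proper subsets of $I$ cancel. It follows that $\|J_I(D)\|\le4^m\FGL$, and homogeneity gives \eqref{eq:hyp}.

\paragraph{Conclusion.} Let $0\le\rho<L_\lift^2$, and collect the arrays of Lemma~\ref{lem:dual} into one block diagonal operator $\Pi_i$ per layer. Then $A_\out\xi=\sum_IJ_I(\Pi)B_0\xi$. Theorem~\ref{thm:round} yields
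\[
\sqrt\rho\le\sum_I(4C\kappa\ln g\ln n)^{|I|}\,\FGL=(1+4C\kappa\ln g\ln n)^h\,\FGL .
\]
Let $\rho$ increase to $L_\lift^2$ and enlarge $C$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Groups that are not used below receive zero weights and zero states.

\paragraph{(a)} Compose $h$ copies of \eqref{eq:abs}, merging consecutive linear maps. Then $f(x)=|x|$ and $\Lip(f)=1$. In each layer, let the preactivation $wt$ produce the output $vt$, with $v$ as in Section~\ref{sec:motivation}. Every form \eqref{eq:nsr} vanishes on this pair. So \eqref{eq:weak} and \eqref{eq:loss} give the bound on $L_\nsr$.

Now take any state from Lemma~\ref{lem:dual}. The preactivation of a layer is $w\eta$ for some $\eta\in\cH$. Since $\one^\top w=0$, we have $Ew=0$ and $Fw=w$. By the last line of the proof of that lemma, the output of the layer is $\Pi(w\eta)$. The next layer receives $\sum_qw_q\Pi_{gq}\eta$, whose squared norm is
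\[
\sum_qw_q^2\|\Pi_{gq}\eta\|^2\le\|\eta\|^2 .
\]
Hence $\|A_\out\xi\|\le1$, and so $L_\lift\le1$. Equality follows from \eqref{eq:sound}.

\paragraph{(b)} We construct a two-layer block from random bases. Random constructions in a similar spirit separate vector-valued and classical strategies for Bell inequalities \citep{junge}.

Put $r=\lfloor g/2\rfloor$ and $d=\min\{N,r\}$. Let $Q\in\R^{g\times r}$ have the orthonormal columns $(e_{2p-1}-e_{2p})/\sqrt2$, and let $w=Qe_1$. Let $U_1,\dots,U_d,V_1,\dots,V_d$ be orthogonal $r\times r$ matrices. The block has a scalar input $t$ and $d$ groups in each of its layers:
\[
v_j=\phi(wt),\qquad v_i'=\phi\Big(QU_i^\top\sum_{j=1}^dV_jQ^\top v_j\Big),\qquad\text{output }\ \sum_{i=1}^dw^\top v_i' .
\]

\emph{The formal Lipschitz constant.} For every permutation matrix $P$, we have $\|Q^\top Pw\|_1\le1$, and every $\pm e_p$ is of the form $Q^\top Pw$. By multilinearity, the formal Lipschitz constant of the block is
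\[
\Phi=\max\Big\langle\sum_i\pm U_ie_{p_i},\ \sum_j\pm V_je_{q_j}\Big\rangle>0,
\]
where the maximum is over the $(2r)^{2d}$ choices of signs and indices.

Choose the orthogonal matrices independently from Haar measure. For a fixed choice of signs and indices, the $2d$ vectors in the two sums are independent and uniform on the unit sphere of $\R^r$. Such a vector $\theta$ satisfies $\E e^{\ip\theta y}\le e^{\|y\|^2/(2r)}$, and the right side is the moment generating function of a Gaussian with covariance $I/r$. Apply this comparison to each vector in turn. Denoting the inner product by $X$ and taking $\lambda=\sqrt{r/(2d)}$, we obtain
\[
\E e^{\lambda X}\le\E\exp\Big(\frac{\lambda d}r\ip\gamma{\gamma'}\Big)=\Big(1-\frac d{2r}\Big)^{-r/2}\le e^{d/2},
\]
where $\gamma,\gamma'$ are independent standard Gaussians in $\R^r$ and the last step uses $d\le r$. Jensen's inequality gives
\[
\E\Phi\le\lambda^{-1}\big(2d\ln(2r)+d/2\big)\le4d^{3/2}r^{-1/2}\ln g .
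\]
Fix matrices for which $\Phi$ is at most this bound.

\emph{A state allowed by all groupwise constraints.} Let $\eta,\zeta_1,\dots,\zeta_r\in\cH$ be orthonormal, and put $\zeta=(\zeta_1,\dots,\zeta_r)$. For the input $\eta$, assign the states
\[
v_j=r^{-1/2}QV_j^\top\zeta,\qquad v_i'=d\,w\eta .
\]
The preactivations are then $w\eta$ in the first layer and $d\,r^{-1/2}QU_i^\top\zeta$ in the second. The output is $d^2\eta$.

Let $\hat w=\varepsilon Qe_p$, with an independent uniform sign $\varepsilon$ and uniform index $p$. This random vector is always a permutation of $w$. It has mean zero and second moment $QQ^\top/r$. In the first layer, the Gram matrix of the pair (preactivation, output) of each group is therefore the second moment matrix of $(w,\hat w)$. In the second layer, it is that of $d(\hat w,w)$. Every $M\in\cM_\all$ is nonnegative on these real pairs, and hence on the assigned vector pairs.

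\emph{Composition.} Compose $\lfloor h/2\rfloor$ copies of the block, merging consecutive linear maps and scaling the assigned states accordingly. If $h$ is odd, append the identity layer $t\mapsto g^{-1}\one^\top\phi(\one t)$, with its output state equal to its preactivation. The blocks have scalar inputs and outputs, so $\FGL=\Phi^{\lfloor h/2\rfloor}$. By \eqref{eq:weak}, $L_\all\ge(d^2)^{\lfloor h/2\rfloor}$. Finally, $r\ge g/3$ gives $dr\ge\min\{n,g^2\}/9=\kappa^4/9$, and so
\[
\frac{d^2}\Phi\ge\frac{\sqrt{dr}}{4\ln g}\ge\frac{\kappa^2}{12\ln g}.
\]
This proves (b).\qed

\subsection{Proof of Proposition~\ref{prop:hh}}

Since $\cM_\nsr\subseteq\cM_\all$, it suffices to prove $L_\nsr\le L_\all$. Let $0\le\rho<L_\nsr^2$. Apply the theorem of alternatives to \eqref{eq:lmi} together with the inequalities $\lambda_j\ge0$. This gives a state with $\|A_\out\xi\|^2\ge\rho\|B_0\xi\|^2$. In each group, $u=A_j\xi$ and $v=B_j\xi$ satisfy
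\[
\ip{u-v}{\Omega u}=\ip{u-v}{\Omega v}=0,
\]
so $\Omega u=\Omega v$. In addition, $\|u\|^2-\|v\|^2$ equals the nonnegative dual variable of $\lambda_j\ge0$. If $B_0\xi$ were zero, all states and dual variables would vanish. We may therefore normalize to $\|B_0\xi\|=1$.

It follows that $\|w^\top v\|\le\|w^\top u\|$, so $w^\top v=O_j(w^\top u)$ for a linear contraction $O_j$ of $\cH$. Keep the input fixed, and regard the state as generated by the maps $u\mapsto\Omega u+w\,O_j(w^\top u)$. The output is affine in each $O_j$ separately, and every contraction is a convex combination of orthogonal maps. Hence we can replace the $O_j$, one at a time, by orthogonal maps without decreasing the norm of the output.

In the resulting state, the vectors $w^\top(u-v)$ and $w^\top(u+v)$ are orthogonal in each group. For a given group, choose an orthonormal basis of $\cH$ in which every basis vector is orthogonal to at least one of them. In each coordinate of this basis, either $v=u$ or $v=(I-2ww^\top)u$. Summing over the coordinates gives $M[u,v]\ge0$ for all $M\in\cM_\all$. By \eqref{eq:weak}, $L_\all^2\ge\rho$, and the claim follows as $\rho$ increases to $L_\nsr^2$.\qed

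\end{document}
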